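# Centrality Estimation from Sampled Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why does a random walk collect enough links to estimate eigenvector centrality? Xu (2026) proves that the estimation error is $O_p(r_n)$, where $r_n$ depends on the average degree, the sampling fraction, and two spectral gaps. That proof takes six lemmas and assumes balanced degrees and $r_n\log n\to0$. I give a self-contained proof with two short lemmas. The first uses the sign of the missing links to avoid any control of the spectral gap of the sampled network. The second bounds the second moment of a hitting time. The proof needs neither assumption. On every connected, undirected, unweighted network, with the walk started uniformly, the mean squared error is at most $128\,r_n^2$. On weighted networks, the same rate holds under degree balance.

**Keywords:** Eigenvector Centrality, Network Sampling, Hitting Times

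## 1 Introduction

A network survey rarely reaches every household, yet each household's eigenvector centrality depends on the whole network. Xu (2026) shows that choosing respondents along a random walk can overcome this difficulty. Under a rate condition and a degree-balance condition, the leading eigenvector of the observed adjacency matrix converges to that of the full matrix at an explicit rate. I ask how little is needed to prove this theorem.

This paper makes two contributions. First, I simplify the proof. The new argument uses the Rayleigh quotient, one step of the random walk, and elementary inequalities. It needs no operator norm, union bound, or truncation. Second, the simpler proof gives a stronger result. For connected, undirected, unweighted networks, it bounds the mean squared error at every network size without either condition (Theorem 1).

The closest work is Xu (2026), whose proof is the only earlier one I know. The design, the estimator, and the rate come from that paper. So do the division into a deterministic and a stochastic bound and the Cauchy–Schwarz step that joins them. Ruggeri and De Bacco (2020) give a deterministic bound for a different estimator, which covers only the sampled nodes.

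Each of my two lemmas starts from a known idea. The first opens with the comparison of Rayleigh quotients that Vu and Lei (2012) use for principal components. Yu et al. (2015) also bound eigenvector error with the unperturbed gap alone, through a norm of the whole perturbation. I add a sign argument, after which only the action of the perturbation on the true eigenvector matters. The second lemma uses the classical link between spectral gaps and hitting times (Aldous and Fill, 2002, Chapter 3; Cattiaux et al., 2013), which also underlies Xu's Lemma 2. I apply it directly to second moments, in a form that covers the uniform start.

Section 2 fixes the notation and describes the obstacle. Section 3 defines the design and states the theorem. Section 4 concludes, and the appendix gives the complete proof.

## 2 Set-up

### 2.1 Data structure

Let $G$ be a fixed, connected, undirected network without self-loops on a set $V$ of $n\ge2$ households. Except in Remark 1, it is unweighted. Write $A$ for its adjacency matrix, $d_i:=\sum_jA_{ij}$ for the degrees, and $\bar d:=n^{-1}\sum_id_i$ for their mean. Eigenvalues are numbered in decreasing order.

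### 2.2 Estimand and estimator

By the Perron–Frobenius theorem, $\lambda:=\lambda_1(A)$ is positive and simple and has a nonnegative unit eigenvector $v$. This vector is the eigenvector centrality. The relative spectral gap is $\delta:=1-\lambda_2(A)/\lambda>0$.

A sample $S\subseteq V$ reveals every link with at least one end in $S$. The matrices of missing and observed links are therefore

$$
E_{ij}:=A_{ij}\,\mathbf 1\{i\notin S,\ j\notin S\},\qquad \hat A:=A-E. \tag{1}
$$

The estimator $\hat v$ is a nonnegative unit eigenvector of $\hat A$ for its largest eigenvalue. One exists because $\hat A$ is nonnegative. Its uniqueness plays no role below.

### 2.3 Challenge

For general symmetric matrices, a small $\|Ev\|_2$ does not force $\hat v$ to be near $v$, because another eigenvector can overtake $v$. For example, the matrices $A=\operatorname{diag}(1,0)$ and $E=\operatorname{diag}(0,-2)$ have $Ev=0$ and $\hat v\perp v$. Xu (2026) excludes overtaking by bounding the operator norm of $E$. This requires control of all unsampled households at once and costs a factor $\log n$ in the hypothesis. I use instead the fact that $E$ in (1) has no negative entry.

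## 3 Sampled network

### 3.1 Sequential sampling design

**Definition 1** (Sequential sampling; Xu, 2026)**.** *Let $H_0,H_1,\ldots$ be the Markov chain on $V$ with $H_0$ uniform and transition probabilities $P_{ij}:=A_{ij}/d_i$. For a sampling fraction $\alpha\in(0,1]$, the sample $S$ consists of the first $\lceil\alpha n\rceil$ distinct households that the chain visits.*

The chain is irreducible and reversible, with stationary distribution $\pi_i:=d_i/(n\bar d)$ and spectral gap $\gamma:=1-\lambda_2(P)>0$. The rate is

$$
r_n:=\frac{\bar d}{\alpha\gamma\delta\lambda}. \tag{2}
$$

### 3.2 Overview of analysis

The proof rests on two bounds,

$$
\|\hat v-v\|_2\le\frac{4\|Ev\|_2}{\delta\lambda}
\qquad\text{and}\qquad
d_j^2\,\mathbb P(j\notin S)\le8\Big(\frac{\bar d}{\alpha\gamma}\Big)^2 .
$$

The first holds for every sample (Lemma 1), and the second for every household (Lemma 2). The Cauchy–Schwarz inequality connects them by showing that $\mathbb E\|Ev\|_2^2\le\max_jd_j^2\,\mathbb P(j\notin S)$.

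The Davis–Kahan bound in Xu's proof involves $\lambda_2(\hat A)$. Controlling this eigenvalue takes Weyl's inequality, a row-sum bound, a union bound over households, and a logarithmic degree threshold that defines a good event. Lemma 1 has no exceptional event, so all of these steps disappear. Once the union bound is gone, so is the need for an exponential bound on the probability of avoiding a set. A second moment for a single household is enough.

### 3.3 Main result

**Theorem 1** (Mean squared error and consistency)**.** *Let $G$ be a connected, undirected, unweighted network on $n\ge2$ households, sampled as in Definition 1 with $\alpha\in(0,1]$. Then*

$$
\mathbb E\|\hat v-v\|_2^2\le128\,r_n^2. \tag{3}
$$

*Consequently, $\|\hat v-v\|_2=O_p(r_n)$ along every sequence of such networks, and $\hat v$ is consistent whenever $r_n\to0$.*

Theorem 1 of Xu (2026) asserts this rate and consistency for fixed $\alpha$ under two conditions. The rate condition is $r_n\log n\to0$. The degree-balance condition is that $\bar d/d_h$ stays bounded, where $d_h:=(n^{-1}\sum_id_i^{-1})^{-1}$. The first implies $r_n\to0$, so the theorem above contains Xu's. I have not optimized the constant.

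**Remark 1** (Weighted networks)**.** *Xu (2026, Remark 3) notes that the original theorem extends to positive link weights. The present proof covers this extension too. With the same definitions and one changed line, given at the end of the appendix, it yields*

$$
\mathbb E\|\hat v-v\|_2^2\le64\,(\bar d/d_h)^{1/2}\,r_n^2 .
$$

## 4 Conclusion

Sampling can only remove links, and centralities are nonnegative. These two facts reduce the analysis to the probability of missing one household. For sequential sampling on a connected unweighted network, a second moment bounds this probability well enough to give the rate $r_n$ with no further condition. The reduction itself, inequality (10) below, holds for any sampling design and may help in analyzing others.

## A Proofs

**Lemma 1** (One-sided perturbation)**.** *For every sample, $\|\hat v-v\|_2\le4\|Ev\|_2/(\delta\lambda)$.*

*Proof.* Put $u_i:=|v_i-\hat v_i|$ and $c:=v^\top\hat v\in[0,1]$, so that $\|u\|_2^2=2(1-c)\le2(1-c^2)$. Splitting $\hat v$ along $v$ and its orthogonal complement gives $\hat v^\top A\hat v\le\lambda-\delta\lambda(1-c^2)$. Also $v^\top\hat Av\le\hat v^\top\hat A\hat v$, because $\hat v$ maximizes the Rayleigh quotient of $\hat A$. Hence

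$$
\frac{\delta\lambda}{2}\,\|u\|_2^2\;\le\;v^\top Av-\hat v^\top A\hat v\;\le\;v^\top Ev-\hat v^\top E\hat v. \tag{4}
$$

Let $a_i:=\min\{v_i,\hat v_i\}$. Since $v$ and $\hat v$ are nonnegative,

$$
v_iv_j-\hat v_i\hat v_j\;\le\;v_iv_j-a_i\hat v_j\;=\;(v_i-a_i)v_j+a_i(v_j-\hat v_j)\;\le\;u_iv_j+v_iu_j .
$$

Multiply by $E_{ij}=E_{ji}\ge0$ and sum over $i$ and $j$. The right side of (4) is then at most $2u^\top Ev\le2\|u\|_2\|Ev\|_2$, which proves the claim. $\square$

**Lemma 2** (Missing one household)**.** *Under sequential sampling, $d_j^2\,\mathbb P(j\notin S)\le8\,\bar d^{\,2}/(\alpha\gamma)^2$ for every $j\in V$.*

*Proof.* Let $T:=\min\{t\ge0:H_t=j\}$ and $f_i:=\mathbb E[T^2\mid H_0=i]$. These moments are finite because the chain is finite and irreducible, and $f_j=0$. Write $\langle x,y\rangle_\pi:=\sum_i\pi_ix_iy_i$, with norm $\|\cdot\|_\pi$. Define $m:=\sum_i\pi_if_i$ and $s\ge0$ by

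$$
s^2:=\frac{\|f-m\mathbf 1\|_\pi^2}{\pi_j}=\sum_i\frac{d_i}{d_j}\,(f_i-m)^2. \tag{5}
$$

Since $f_j=0$, the Cauchy–Schwarz inequality gives $m^2\le(1-\pi_j)\|f\|_\pi^2$. Thus $\pi_js^2=\|f\|_\pi^2-m^2\ge\pi_j\|f\|_\pi^2$, and

$$
m\le\|f\|_\pi\le s. \tag{6}
$$

For $i\ne j$, the Markov property gives $(Pf)_i=\mathbb E[(T-1)^2\mid H_0=i]$. Therefore

$$
f_i-(Pf)_i=\mathbb E[2T-1\mid H_0=i]\le2f_i^{1/2}. \tag{7}
$$

The matrix $I-P$ is self-adjoint for $\langle\cdot,\cdot\rangle_\pi$, annihilates $\mathbf 1$, and has all other eigenvalues at least $\gamma$. This gives the first inequality in

$$
\gamma\pi_js^2\;\le\;\langle f,f-Pf\rangle_\pi\;\le\;2\sum_i\pi_if_i^{3/2}\;\le\;2\|f\|_\pi^{3/2}\;\le\;2s^{3/2}. \tag{8}
$$

The second follows from (7) and $f_j=0$, the third from Jensen's inequality, and the last from (6). Hence $s\le4/(\gamma\pi_j)^2$.

Every degree lies between $1$ and $n$, so each weight $d_i/d_j$ in (5) is at least $1/n$. Under the uniform start,

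$$
\mathbb E[T^2]=\frac1n\sum_if_i\;\le\;m+\Big(\frac1n\sum_i(f_i-m)^2\Big)^{1/2}\le\;2s\;\le\;\frac{8}{(\gamma\pi_j)^2}. \tag{9}
$$

The sample contains $H_0,\ldots,H_{\lceil\alpha n\rceil-1}$, so $j\notin S$ implies $T\ge\alpha n$. Markov's inequality gives $\mathbb P(j\notin S)\le8/(\alpha\gamma n\pi_j)^2$. Substituting $n\pi_j=d_j/\bar d$ completes the proof. $\square$

*Proof of Theorem 1 (Mean squared error and consistency).* Let $K:=\max_jd_j^2\,\mathbb P(j\notin S)$. For any two households,

$$
\mathbb P(i\notin S,\ j\notin S)\le\frac{K}{\max\{d_i,d_j\}^2}\le\frac{K}{d_id_j}.
$$

The Cauchy–Schwarz inequality in row $i$ of (1) gives $(Ev)_i^2\le d_i\sum_jE_{ij}v_j^2$. Summing over $i$ and taking expectations,

$$
\mathbb E\|Ev\|_2^2\;\le\;\sum_{i,j}d_iA_{ij}v_j^2\,\frac{K}{d_id_j}\;=\;K\sum_jv_j^2\;=\;K .
$$

By Lemma 1,

$$
\mathbb E\|\hat v-v\|_2^2\;\le\;\frac{16}{(\delta\lambda)^2}\,\max_j\,d_j^2\,\mathbb P(j\notin S). \tag{10}
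$$

Lemma 2 now gives (3). By Markov's inequality, $\mathbb P(\|\hat v-v\|_2>xr_n)\le128/x^2$ for every $x>0$ and every $n$, which proves the remaining claims. $\square$

*Proof of Remark 1 (Weighted networks).* Only (9) uses that the network is unweighted. Replace it by the following consequence of the Cauchy–Schwarz inequality, (6), and (8):

$$
\mathbb E[T^2]\;\le\;\Big(\sum_i\frac1{n^2\pi_i}\Big)^{1/2}\|f\|_\pi\;\le\;\Big(\frac{\bar d}{d_h}\Big)^{1/2}\frac{4}{(\gamma\pi_j)^2}.
$$

The constant $8$ in Lemma 2 becomes $4(\bar d/d_h)^{1/2}$, and (10) gives the claim. $\square$
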